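# Finitely Many Polynomial-Size Convex Programs Recover All Symmetric Matrices of Rank k = o(n) from (1+o(1))nk Generic Specifications

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ashraphijuo, Madani and Lavaei showed that finitely many semidefinite programs (SDPs) recover all $n\times n$ positive semidefinite matrices of rank $k$ from more than $k(2n-k)$ generic linear specifications. This is about twice the number of degrees of freedom. We remove the doubling for $k=o(n)$ by using lifted programs of polynomial size. Let $\ell$ be a positive integer with $(\ell+1)k\le n$. Given at least $(1+1/\ell)nk+\ell^2k^2$ generic specifications, we construct finitely many SDPs of size at most $7\ell^3n^2$ such that every symmetric matrix of rank at most $k$ is the unique output of one of them. The specification map need not be injective and may have singular points. In particular, for $n\ge 2k$, it suffices to have $nk+3n^{2/3}k^{4/3}$ generic specifications, which is asymptotically optimal when $k=o(n)$. Our bound on the number of programs depends on the specification map and is exponential in $nk$.**

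## I. Introduction

We study the recovery of a symmetric positive semidefinite (PSD) matrix $X$ of order $n$ and rank $k$ from linear specifications

$$\langle M_r,X\rangle=y_r,\qquad r=1,\dots,m, \tag{1}$$

where the symmetric matrices $M_r$ are known. The candidates for $X$ form a manifold $\mathcal S^+_{n,k}$ of dimension $d(n,k)=nk-k(k-1)/2$.

Ashraphijuo, Madani and Lavaei [1, Theorem 3] proved that, for generic $M_r$ and $m>k(2n-k)$, there is a finite list of SDPs such that each member of $\mathcal S^+_{n,k}$ is recovered by one of them. Their argument excludes singular points of the specification map, inverts the map locally by an SDP, and uses compactness of the Grassmannian. Molybog and Lavaei [2] later bounded the number of relaxations that suffice for a generic instance. A general theory of local exactness under regularity assumptions is given in [3].

The factor of two also appears in the theory of uniqueness. Xu [4, Theorem 3.3] showed that, for $k\le n/2$, $2k(n-k)+k$ generic specifications are injective on symmetric matrices of rank at most $k$. About half as many determine a fixed matrix, or almost every matrix [5], [6], but those results neither cover all matrices nor provide convex programs. Trace minimization needs about $3nk$ Gaussian specifications for a fixed matrix of small rank [7], [8]. Moment relaxations of sufficiently high order solve any polynomial system with finitely many real solutions [9], [10], but this general result gives no polynomial bound on their size.

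A finite list of programs does not require injectivity, because different programs can return different solutions. The difficulty is that solutions then collide at singular points and may approach matrices of lower rank. A single finite list has to separate them through all such degenerations. We show that programs of polynomial size can do this with $(1+o(1))d(n,k)$ generic specifications when $k=o(n)$. To our knowledge, no earlier result of this kind applies below the count $2k(n-k)+k$.

Several of our tools are borrowed. The covering of the Grassmannian comes from [1]. We use moment and matrix localizing constraints [9], [11], the kernel structure of truncated moment matrices [12], and reweighting of moment functionals by squares [13]. Our genericity condition is a lower bound on generalized rank weights [14], and is related to dimension expansion [15]. The factor $1+1/\ell$ parallels Mather's bound on the number of points in a fiber of a generic projection [16], [17]. The new steps are two rank bounds for relaxations of a quadratic matrix inequality (Lemmas 2 and 3), and their use in selecting a solution one entry at a time.

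### A. Notations

The space of real symmetric $n\times n$ matrices is $\mathbb S_n$, with $\langle A,B\rangle=\operatorname{trace}(A^TB)$ and Frobenius norm $\|\cdot\|_F$. The symbol $\|\cdot\|$ is the Euclidean norm. A projector is always an orthogonal projector. We write $\mathbb R[t]_{\le j}$ for the polynomials of degree at most $j$. Linear functionals act entrywise on vectors and matrices of polynomials. If $t$ names a matrix entry, then $t(X)$ is its value at $X$.

## II. Problem Statement and Preliminaries

Define $\mathcal F:\mathbb S_n\to\mathbb R^m$ by $\mathcal F(X)=[\langle M_r,X\rangle]_{r=1}^m$, and let $\mathcal L$ be its kernel. The problem of interest is

$$\text{find } X\in\mathbb S_n\quad\text{subject to}\quad \mathcal F(X)=y,\quad X\succeq0,\quad \operatorname{rank}X=k. \tag{2}$$

The programs of [1] have the form

$$\text{minimize } \langle N,X\rangle\quad\text{subject to}\quad \mathcal F(X)=y,\quad X\succeq0, \tag{3}$$

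with $N$ fixed. We allow auxiliary variables, but the data still enter only as right-hand sides.

**Definition 1:** A *parametric SDP* consists of a linear objective, linear equations, linear matrix inequalities (LMIs), and a linear *output* map from its variables to $\mathbb S_n$. Only the right-hand sides of the equations depend on $y$, and they do so affinely. Its *size* is the sum of the orders of its LMIs. It *recovers* $X$ if, for $y=\mathcal F(X)$, the minimum is attained and every minimizer has output $X$.

For (3), this is the notion of recovery used in [1]. As in [1], a property is *generic* if it holds on an open dense set of tuples $(M_1,\dots,M_m)$.

Fix positive integers $k,\ell$ with $(\ell+1)k\le n$.

**Definition 2:** The map $\mathcal F$ is *$\ell$-expanding* if, for $1\le s\le\ell$ and all linearly independent $Z_1,\dots,Z_s\in\mathcal L$,

$$\dim\sum_{i=1}^s\operatorname{range}Z_i>\Big(1+\frac1\ell\Big)sk. \tag{4}$$

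For such a map, set

$$\gamma=\min\Big(\sum_{a=1}^{\ell}\|Z_aQ\|_F^2\Big)^{1/2},\qquad \delta=\frac{\gamma}{2\sqrt{\ell nk}}. \tag{5}$$

The minimum is over orthonormal $Z_1,\dots,Z_\ell\in\mathcal L$ and projectors $Q$ of rank at least $n-(\ell+1)k$. If $\dim\mathcal L<\ell$, put $\gamma=1$.

Compactness and (4) with $s=\ell$ give $\gamma>0$. Also $\gamma\le\sqrt\ell$, so $\delta\le1/2$.

For a projector $P$ of rank $k$, let

$$J_P=(I-P)-\delta^2P.$$

The inequality $XJ_PX\preceq0$ says that the range of $X$ lies in a narrow cone around the range of $P$. In particular, it forces $\operatorname{rank}X\le k$. Our programs are assembled from relaxations of this inequality. In the following definitions, $X$ is a symmetric matrix of indeterminates.

**Definition 3:** Let $t$ be an entry of $X$, and let

$$\mathcal P_t=\operatorname{span}\{t^i,\ t^iX_{\alpha\beta}: 0\le i\le\ell,\ 1\le\alpha\le\beta\le n\}.$$

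A *$(P,t)$-block* is a linear functional $\Lambda$ on $\operatorname{span}\{fg:f,g\in\mathcal P_t\}$ such that $\Lambda(1)=1$ and

$$\Lambda(f^2)\ge0\quad\text{for all } f\in\mathcal P_t, \tag{6a}$$

$$\Lambda(v^TXJ_PXv)\le0\quad\text{for all } v\in(\mathbb R[t]_{\le\ell-1})^n. \tag{6b}$$

Both conditions are LMIs in the values of $\Lambda$ on monomials. The next constraint is designed to make $t$ strictly larger in one block than in another.

**Definition 4:** Let $z$ be the vector of monomials of degree at most $2\ell$ in two scalar variables $u,u'$. For $(P,t)$-blocks $\Lambda,\Lambda'$, write $\Lambda\lhd\Lambda'$ if there are a symmetric matrix $S$ and a linear functional $\Pi$ on $\mathbb R[u,u']_{\le4\ell+1}$ satisfying

$$\Pi(u^i)=\Lambda(t^i),\qquad \Pi(u'^{\,i})=\Lambda'(t^i),\qquad 0\le i\le2\ell, \tag{7a}$$

$$H\succeq0,\qquad \begin{bmatrix}S&H\\H&H'\end{bmatrix}\succeq0, \tag{7b}$$

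where $H=\Pi(zz^T)$ and $H'=\Pi((u'-u)zz^T)$.

**Definition 5:** Choose a projector $P$ of rank $k$. For each *stage* $b=1,\dots,\ell$, choose an entry $t_b$ and integers $1\le a_b\le p_b\le\ell$. The *selection program* with these parameters is

$$\text{minimize}\quad\sum_{b=1}^{\ell}\sum_{a=1}^{p_b}\Lambda_{b,a}\big(\|\mathcal F(X)\|^2\big) \tag{8a}$$

over $(P,t_b)$-blocks $\Lambda_{b,a}$ and the auxiliary variables of Definition 4, subject to

$$\Lambda_{b,a}(\mathcal F(X))=y\quad\text{for all } b,a, \tag{8b}$$

$$\Lambda_{b,1}\lhd\Lambda_{b,2}\lhd\dots\lhd\Lambda_{b,p_b}\quad\text{for all } b, \tag{8c}$$

$$\Lambda_{b,a}(t_c^i)=\Lambda_{c,a_c}(t_c^i)\quad\text{for all } c<b,\ a\le p_b,\ i=1,2. \tag{8d}$$

Its output is $\Lambda_{\ell,a_\ell}(X)$.

This is a parametric SDP whose numbers of variables and equations are polynomial in $n$ and $m$. With the right parameters, stage $b$ lists the remaining candidate values of $t_b$ in increasing order. Constraint (8d) then passes the $a_b$-th value to all later stages.

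## III. Main Results

The first theorem is deterministic.

**Theorem 1:** Let $(\ell+1)k\le n$ and let $\mathcal F$ be $\ell$-expanding. There is a list of at most

$$(n\ell)^{2\ell}\big(1+8\sqrt{\ell nk}/\gamma\big)^{nk} \tag{9}$$

selection programs, each of size at most $7\ell^3n^2$, such that every $X\in\mathbb S_n$ of rank at most $k$ is recovered by at least one of them.

*Proof:* See Section IV. ∎

The list characterizes problem (2) for every $y$. Take one optimal output from each program whose minimum is attained. By (8b), these outputs all satisfy (1). Those that are PSD and have rank $k$ are therefore exactly the solutions of (2). If there are none, (2) is infeasible.

To state the generic version, put $e=(\ell+1)k$ and

$$m_\ell=\frac{e(n-e)}{\ell}+\frac{e(e+1)}2=\Big(1+\frac1\ell\Big)nk+\Big(\frac12-\frac1\ell\Big)e^2+\frac e2. \tag{10}$$

Direct computation gives

$$m_1=2k(n-k)+k,\qquad m_2=\tfrac32k(n+1),\qquad m_\ell\le\Big(1+\frac1\ell\Big)nk+\ell^2k^2. \tag{11}$$

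**Theorem 2:** Let $(\ell+1)k\le n$ and $m\ge m_\ell$. For generic $M_1,\dots,M_m$, there are finitely many parametric SDPs of size at most $7\ell^3n^2$ such that every $X\in\mathbb S_n$ of rank at most $k$ is recovered by at least one of them. The exceptional tuples lie in a closed set of measure zero.

*Proof:* Combine Theorem 1 with Lemma 1 below. ∎

The case $\ell=1$ is the injectivity count of [4]. The case $\ell=2$ already goes below it when $n\ge4k+3$. Larger values of $\ell$ remove the doubling.

**Corollary 1:** Let $n\ge2k$ and

$$m\ge nk+3n^{2/3}k^{4/3}.$$

For generic $M_1,\dots,M_m$, finitely many parametric SDPs of size at most $7n^3/k$ together recover all symmetric matrices of rank at most $k$.

*Proof:* Take $\ell=\lfloor(n/k)^{1/3}\rfloor$. If $\ell=1$, then $(\ell+1)k\le n$ by assumption. Otherwise $\ell+1\le\ell^3\le n/k$. Since $\ell\ge\frac12(n/k)^{1/3}$, (11) gives $m_\ell\le nk+3n^{2/3}k^{4/3}$. Apply Theorem 2. ∎

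Part (a) of the last theorem shows that Corollary 1 is asymptotically optimal for $k=o(n)$. Part (b) explains why the programs (3) had to be replaced.

**Theorem 3:**

(a) If $m<d(n,k)$, then for every $\mathcal F$, no finite list of parametric SDPs recovers all of $\mathcal S^+_{n,k}$.

(b) If $n>2k$ and $1\le m<m_1$, there is a nonempty open set of maps $\mathcal F$ that are not injective on $\mathcal S^+_{n,k}$ and for which no finite list of programs (3) recovers all of $\mathcal S^+_{n,k}$.

*Proof:* See Section IV. ∎

## IV. Proofs

We begin with a dimension count.

**Lemma 1:** If $m\ge m_\ell$, the tuples $(M_1,\dots,M_m)$ for which $\mathcal F$ is not $\ell$-expanding form a closed set of measure zero.

*Proof:* Fix $s\le\ell$ and let $e_s=\lfloor(1+1/\ell)sk\rfloor\le e\le n$. Condition (4) fails for this $s$ exactly when $\mathcal F$ vanishes on an $s$-dimensional space $\mathcal K\subseteq\mathbb S_n$ whose members have range in a common subspace $E$ of dimension $e_s$. The pairs $(E,\mathcal K)$, if any exist, form a compact manifold of dimension

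$$D_s=e_s(n-e_s)+s\Big(\frac{e_s(e_s+1)}2-s\Big).$$

We have

$$\frac{D_s}s=\frac{e_sn}s+\Big(\frac12-\frac1s\Big)e_s^2+\frac{e_s}2-s\le m_\ell-s<m.$$

For $\ell=1$ the first inequality is an equality. For $\ell\ge2$ it follows term by term from (10), because $\frac12-\frac1s\le\frac12-\frac1\ell$ and the latter number is nonnegative.

The tuples annihilating a given $\mathcal K$ form a subspace of codimension $sm>D_s$ in $\mathbb S_n^m$. The bad tuples are thus a smooth image of a vector bundle of dimension less than $\dim\mathbb S_n^m$, and have measure zero. They form a closed set because the manifold of pairs is compact. Take the union over $s$. ∎

For Lemmas 2–5, assume that $\mathcal F$ is $\ell$-expanding. Fix a projector $P$ of rank $k$ and a vector $y\in\mathcal F(\mathbb S_n)$, and write $J=J_P$. Call a finitely supported probability distribution $\nu$ on $\mathcal F^{-1}(y)$ *admissible* if

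$$\mathbb E_\nu[XJX]\preceq0.$$

The points in its support need not have low rank.

**Lemma 2:** There is an affine subspace $\mathcal B\subseteq\mathcal F^{-1}(y)$ of dimension at most $\ell-1$ that contains the support of every admissible distribution.

*Proof:* Let $\nu$ be admissible, with mean $Z_0$ and covariance $\sum_{i\ge1}w_iZ_i\otimes Z_i$. Here $w_1\ge w_2\ge\dots>0$, and $Z_1,Z_2,\dots$ are orthonormal members of $\mathcal L$. Admissibility reads

$$Z_0JZ_0+\sum_{i\ge1}w_iZ_iJZ_i\preceq0. \tag{12}$$

Suppose that the covariance has rank at least $\ell$. For $0\le a\le\ell$, let $Q_a$ be the projector onto $\bigcap_{i=0}^a\ker(PZ_i)$. Its rank is at least $n-(a+1)k$.

Fix $1\le a\le\ell$ and take the inner product of (12) with $Q_{a-1}$. Since $PZ_iQ_{a-1}=0$ for $i<a$, discarding nonnegative terms gives

$$w_a\|(I-P)Z_aQ_{a-1}\|_F^2\le\delta^2\sum_{i\ge a}w_i\|PZ_iQ_{a-1}\|_F^2\le\delta^2w_a\,nk.$$

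The last step uses $\sum_{i\ge1}\|PZ_i\|_F^2\le nk$. This holds because the $Z_i$ are orthonormal and $Z\mapsto PZ$ is a projector of rank $nk$ on $\mathbb R^{n\times n}$.

Now $PZ_aQ_\ell=0$ and $Q_\ell=Q_{a-1}Q_\ell$, so $\|Z_aQ_\ell\|_F^2\le\delta^2nk$. Summing over $a$ and using (5) yields

$$\gamma^2\le\ell\delta^2nk=\gamma^2/4,$$

a contradiction. Hence the support of $\nu$ has affine dimension at most $\ell-1$.

If no admissible distribution exists, any point of $\mathcal F^{-1}(y)$ serves as $\mathcal B$. Otherwise choose one whose support has an affine hull $\mathcal B$ of maximal dimension. Its average with any other admissible distribution is admissible, so the support of the latter also lies in $\mathcal B$. ∎

Let $\Lambda$ be a $(P,t)$-block. Call $f\in\mathcal P_t$ *null* if $\Lambda(f^2)=0$. By the Cauchy–Schwarz inequality, a null $f$ satisfies $\Lambda(fg)=0$ for all $g\in\mathcal P_t$, so the null polynomials form a subspace. Say that $\Lambda$ is *carried by* a nonempty affine subspace $\mathcal A$ if every affine function vanishing on $\mathcal A$ is null. It suffices to check this for a set of defining equations of $\mathcal A$.

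We will use two standard facts.

**(F1)** Consider a linear functional on polynomials in $X$ of degree at most two that sends $1$ to $1$ and is nonnegative on squares of affine functions. It is the expectation under a finitely supported distribution. Indeed, if its mean is $\bar X$ and its covariance is $\sum_{i=1}^jw_iZ_i\otimes Z_i$, give equal weights to the points $\bar X\pm\sqrt{jw_i}\,Z_i$. If $j=0$, use the point mass at $\bar X$.

**(F2)** If $f$ is null and $tf,t^2f\in\mathcal P_t$, then $tf$ is null, since $\Lambda((tf)^2)=\Lambda(f\cdot t^2f)=0$. Consequently, if $g$ is affine and null, then $t^ig$ is null for $i\le\ell-1$. Also, since $\mathbb R[t]_{\le\ell+1}\subseteq\mathcal P_t$, all multiples in $\mathbb R[t]_{\le\ell}$ of a null polynomial in $t$ are null.

**Lemma 3:** Every $(P,t)$-block carried by $\mathcal F^{-1}(y)$ has a nonzero null polynomial in $\mathbb R[t]_{\le\ell}$.

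*Proof:* By (F1), the block $\Lambda$ agrees in degree at most two with a finitely supported distribution. This distribution is supported on $\mathcal F^{-1}(y)$, and it is admissible by (6b) with constant $v$. Let $\bar X$ be its mean. By Lemma 2,

$$X=\bar X+\sum_{c=1}^{\kappa}\xi_cZ_c+G,\qquad \xi_c=\langle Z_c,X-\bar X\rangle,$$

where $\kappa\le\ell-1$, the matrices $Z_c\in\mathcal L$ are orthonormal, and the entries of $G$ are null affine functions.

Let $\mathcal H$ be the quotient of $\mathcal P_t$ by the null polynomials. Write $[f]$ for the class of $f$, and give $\mathcal H$ the inner product $\langle[f],[g]\rangle=\Lambda(fg)$. By (F2),

$$[t^iX]=\bar X[t^i]+\sum_{c=1}^{\kappa}Z_c[t^i\xi_c],\qquad 0\le i\le\ell-1. \tag{13}$$

Put $\mathcal W_0=\operatorname{span}\{[1]\}$ and $\mathcal V_0=\{0\}$. For $0\le i\le\ell-1$, define

$$\mathcal W_{i+1}=\mathcal W_i+\operatorname{span}_{\alpha,\beta}\{[t^iX_{\alpha\beta}]\},\qquad \mathcal V_{i+1}=\mathcal V_i+\{[t^iXx]:x\in\mathbb R^n\}.$$

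Then $\mathcal V_i\subseteq\mathbb R^n\otimes\mathcal W_i$. Moreover $[t^i]\in\mathcal W_i$ for $0\le i\le\ell$, because $t$ is an entry of $X$. Let $h=\dim\mathcal W_\ell$. We bound $\dim\mathcal V_\ell$ from both sides.

*Upper bound.* Every $w\in\mathcal V_\ell$ equals $[Xv]$ for some $v$ allowed in (6b). Hence

$$\|(I-P)w\|^2\le\delta^2\|Pw\|^2$$

in $\mathbb R^n\otimes\mathcal H$. Thus $P$ maps $\mathcal V_\ell$ injectively into $(\operatorname{range}P)\otimes\mathcal W_\ell$, and

$$\dim\mathcal V_\ell\le kh. \tag{14}$$

*Lower bound.* Let $s_i=\dim(\mathcal W_{i+1}/\mathcal W_i)$. By (13), this quotient is spanned by the images of the $[t^i\xi_c]$, so $s_i\le\kappa$.

Suppose $s_i\ge1$, and choose a basis $\omega_1,\dots,\omega_{s_i}$ of the quotient. Write $[t^i\xi_c]\equiv\sum_jR_{cj}\omega_j$. The matrix $R$ has full column rank, so the matrices $Y_j=\sum_cR_{cj}Z_c$ are linearly independent members of $\mathcal L$. Modulo $\mathbb R^n\otimes\mathcal W_i$, (13) gives

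$$[t^iXx]\equiv\sum_{j=1}^{s_i}(Y_jx)\otimes\omega_j,$$

while $\mathcal V_i$ is sent to zero. Using the symmetry of the $Y_j$ and then (4),

$$\dim\mathcal V_{i+1}-\dim\mathcal V_i\ge n-\dim\bigcap_j\ker Y_j=\dim\sum_j\operatorname{range}Y_j>\Big(1+\frac1\ell\Big)ks_i.$$

We have $\sum_is_i=h-1$. If $h>1$, summing these inequalities and applying (14) gives $(1+1/\ell)(h-1)<h$, that is, $h-1<\ell$. So $h\le\ell$ in every case. The $\ell+1$ elements $[1],[t],\dots,[t^\ell]$ of $\mathcal W_\ell$ are therefore linearly dependent. ∎

The next lemma shows that the candidate values of an entry form a small set that does not depend on the block.

**Lemma 4:** Let $\mathcal A\subseteq\mathcal F^{-1}(y)$ be a nonempty affine subspace and let $t$ be an entry. Let $\Theta(\mathcal A,t)$ be the set of real $\theta$ such that some admissible distribution is supported on $\mathcal A\cap\{t=\theta\}$.

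(i) The expectation under any such distribution is a $(P,t)$-block carried by $\mathcal A$.

(ii) $|\Theta(\mathcal A,t)|\le\ell$.

(iii) Every $(P,t)$-block carried by $\mathcal A$ agrees on $\mathbb R[t]_{\le2\ell}$ with a probability measure on $\Theta(\mathcal A,t)$.

*Proof:* (i) Only (6b) needs checking. It follows from

$$\mathbb E[v(t)^TXJXv(t)]=v(\theta)^T\,\mathbb E[XJX]\,v(\theta)\le0.$$

(ii) Given $\ell+1$ distinct values in $\Theta(\mathcal A,t)$, average the corresponding blocks from (i). The average is a block carried by $\mathcal F^{-1}(y)$, and each of its null polynomials in $t$ vanishes at all $\ell+1$ values. This contradicts Lemma 3.

(iii) Let $\Lambda$ be such a block, and let $\chi\in\mathbb R[t]$ be a monic null polynomial of least degree. By Lemma 3 and $\Lambda(1)=1$, we have $1\le\deg\chi\le\ell$. By (F2), the multiples of $\chi$ of degree at most $\ell$ are null. Multiplying them by members of $\mathbb R[t]_{\le\ell}$ shows that $\Lambda$ vanishes on all multiples of $\chi$ of degree at most $2\ell$.

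Thus the restriction of $\Lambda$ to $\mathbb R[t]_{\le2\ell}$ factors through the algebra $\mathbb R[t]/(\chi)$. The induced form $(f,g)\mapsto\Lambda(fg)$ on this algebra is positive definite, by minimality of $\chi$. Multiplication by $t$ is self-adjoint for this form. Its minimal polynomial $\chi$ therefore has only simple real roots $\theta_j$. Let $\phi_j$ be the Lagrange polynomials for these roots. Then

$$\Lambda(f)=\sum_jw_jf(\theta_j)\quad\text{for } f\in\mathbb R[t]_{\le2\ell},\qquad w_j=\Lambda(\phi_j^2)>0.$$

It remains to prove that $\theta_j\in\Theta(\mathcal A,t)$. Since $\deg\phi_j\le\ell-1$, (F1) applies to the functional $g\mapsto\Lambda(\phi_j^2g)/w_j$ and yields a distribution $\nu_j$. If $g$ is affine and vanishes on $\mathcal A$, then $\phi_jg$ is null by (F2). The polynomial $(t-\theta_j)\phi_j$ is a scalar multiple of $\chi$, so it is null too. Hence $\nu_j$ is supported on $\mathcal A\cap\{t=\theta_j\}$. Finally, (6b) with $v=\phi_jx$, $x\in\mathbb R^n$, shows that $\nu_j$ is admissible. ∎

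The ordering constraints separate these values, however close together they are.

**Lemma 5:** Let $\Theta=\{\theta_1<\dots<\theta_p\}$ with $1\le p\le\ell$. Suppose that $(P,t)$-blocks $\Lambda_1,\dots,\Lambda_p$ agree on $\mathbb R[t]_{\le2\ell}$ with probability measures $\mu_1,\dots,\mu_p$ on $\Theta$. Then $\Lambda_1\lhd\dots\lhd\Lambda_p$ if and only if each $\mu_a$ is the point mass at $\theta_a$.

*Proof:* Suppose that each $\mu_a$ is the point mass at $\theta_a$. Let $\Pi$ be evaluation at $(\theta_a,\theta_{a+1})$ and put $S=H/(\theta_{a+1}-\theta_a)$. Then (7a) and (7b) hold, so $\Lambda_a\lhd\Lambda_{a+1}$.

Conversely, let $\Pi,S$ witness $\Lambda_a\lhd\Lambda_{a+1}$. Put $\chi(t)=\prod_i(t-\theta_i)$, and let $\phi_i$ be the Lagrange polynomials for $\Theta$. By (7a),

$$\Pi(\chi(u)^2)=\Pi(\chi(u')^2)=0.$$

Since $H\succeq0$, the argument of (F2), applied to both variables, gives $\Pi(f^2)=0$ for every multiple $f$ of $\chi(u)$ or $\chi(u')$ of degree at most $2\ell-1$. By the Cauchy–Schwarz inequality, $\Pi$ then vanishes on all such multiples of degree at most $4\ell-1$.

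Division by $\chi(u)$ and $\chi(u')$ does not increase total degree, and its remainder is the interpolant on $\Theta\times\Theta$. Therefore

$$\Pi(f)=\sum_{i,j}\pi_{ij}f(\theta_i,\theta_j)\quad\text{for }\deg f\le4\ell-1,$$

where $\pi_{ij}=\Pi(\phi_i(u)\phi_j(u'))$.

Write $\phi_i(u)\phi_j(u')=c^Tz$. This polynomial has degree at most $2\ell-2$, so (7b) gives

$$\pi_{ij}=c^THc\ge0,\qquad \begin{bmatrix}c^TSc&\pi_{ij}\\ \pi_{ij}&(\theta_j-\theta_i)\pi_{ij}\end{bmatrix}\succeq0.$$

These conditions force $\pi_{ij}=0$ whenever $j\le i$. By (7a), the marginals of $\pi$ are $\mu_a$ and $\mu_{a+1}$.

It follows that both $\min\operatorname{supp}\mu_a$ and $\max\operatorname{supp}\mu_a$ are strictly increasing in $a$. A strictly increasing sequence of length $p$ in $\Theta$ must be $\theta_1,\dots,\theta_p$. Hence $\operatorname{supp}\mu_a=\{\theta_a\}$. ∎

***Proof of Theorem 1:***

*The list.* The $n\times k$ matrices with orthonormal columns have a $\delta/2$-net in operator norm, consisting of such matrices, with at most $(1+4/\delta)^{nk}$ elements. This is the usual volume bound in a normed space of dimension $nk$. Use $P=UU^T$ for each $U$ in the net, together with all choices of $(t_b,p_b,a_b)_{b=1}^\ell$. There are at most $(n^2\ell^2)^\ell$ such choices, which proves (9).

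*The size.* Recall that $n\ge\ell+1\ge2$. The LMIs of one block have total order at most

$$(\ell+1)\Big(1+\frac{n(n+1)}2\Big)+n\ell\le\frac52\ell n^2.$$

Those of one relation $\lhd$ have total order $3(\ell+1)(2\ell+1)\le\frac92\ell n^2$. A program has at most $\ell^2$ blocks and at most $\ell^2$ relations, so its size is at most $7\ell^3n^2$.

*Choice of a program.* Let $X^\star\in\mathbb S_n$ have rank at most $k$, and put $y=\mathcal F(X^\star)$. For some $P$ in the list, every unit vector $x\in\operatorname{range}X^\star$ satisfies $\|(I-P)x\|\le\delta/2$. Then $\|Px\|\ge1/2$ and $x^TJ_Px\le0$. Thus the point mass at $X^\star$ is admissible, and $X^\star$ lies in the space $\mathcal B$ of Lemma 2.

Since $\dim\mathcal B<\ell$, we can choose entries $t_1,\dots,t_\ell$, with repetitions allowed, whose values jointly distinguish the points of $\mathcal B$. Define

$$\mathcal A_b=\{X\in\mathcal F^{-1}(y):t_c(X)=t_c(X^\star)\text{ for all } c<b\},\qquad \Theta_b=\Theta(\mathcal A_b,t_b).$$

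The set $\Theta_b$ contains $t_b(X^\star)$ and, by Lemma 4(ii), has at most $\ell$ elements. Let $p_b=|\Theta_b|$, and let $a_b$ be the position of $t_b(X^\star)$ in the increasing enumeration of $\Theta_b$. We show that the program with these parameters recovers $X^\star$.

*Attainment.* For each $b,a$, choose an admissible distribution on $\mathcal A_b$ under which $t_b$ equals the $a$-th element of $\Theta_b$. Let $\Lambda_{b,a}$ be its expectation. These are blocks by Lemma 4(i). They satisfy (8c) by Lemma 5, and they satisfy (8b) and (8d) by the definitions of $\mathcal A_b$ and $a_b$. Their objective value is $\|y\|^2\sum_bp_b$.

In any feasible solution, (8b) and (6a) give

$$\Lambda_{b,a}(\|\mathcal F(X)\|^2)=\|y\|^2+\Lambda_{b,a}(\|\mathcal F(X)-y\|^2)\ge\|y\|^2.$$

So the solution just constructed is optimal. Moreover, in every optimal solution, all blocks are carried by $\mathcal F^{-1}(y)$.

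*Uniqueness of the output.* Consider any optimal solution. We prove by induction on $b$ that

$$\Lambda_{b,a_b}(t_b^i)=t_b(X^\star)^i,\qquad i=1,2. \tag{15}$$

Assume (15) for all earlier stages. By (8d), each $t_c-t_c(X^\star)$ with $c<b$ is null for every block of stage $b$. These blocks are therefore carried by $\mathcal A_b$. By Lemma 4(iii), they agree on $\mathbb R[t_b]_{\le2\ell}$ with probability measures on $\Theta_b$. Lemma 5 and (8c) now give (15) for stage $b$.

By (F1) and (6b), the block $\Lambda_{\ell,a_\ell}$ agrees in degree at most two with an admissible distribution. By Lemma 2, this distribution is supported on $\mathcal B$. By (8d) and (15), every $t_b$ equals $t_b(X^\star)$ on its support. It is therefore the point mass at $X^\star$, and the output is $X^\star$. ∎

***Proof of Theorem 3:***

(a) Apply the constant rank theorem on the open subset of $\mathcal S^+_{n,k}$ where the differential of $\mathcal F$ has its largest rank. Since $m<d(n,k)$, some $y$ has infinitely many preimages in $\mathcal S^+_{n,k}$. Each program recovers at most one of them.

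(b) The symmetric matrices with exactly $k$ positive and $k$ negative eigenvalues form a manifold $\mathcal Z$ of dimension $d(n,2k)=m_1$. Fix $Z_0\in\mathcal Z$. The tangent space $\mathcal T$ at $Z_0$ consists of the symmetric matrices whose quadratic forms vanish on $\ker Z_0$. It contains $Z_0$. It does not contain $I$, because $n>2k$.

Since $m\le\dim\mathcal T-1$, there is a linear map $\mathcal F_0$ with

$$\mathcal F_0(Z_0)=\mathcal F_0(I)=0,\qquad \mathcal F_0(\mathcal T)=\mathbb R^m.$$

By the implicit function theorem, the kernel of every $\mathcal F$ near $\mathcal F_0$ contains some $Z\in\mathcal Z$ and some $W\succ0$.

Fix such an $\mathcal F$. Write $Z=AB^T+BA^T$, where $A,B\in\mathbb R^{n\times k}$ and $[A\ B]$ has rank $2k$. The matrices $X_\lambda=(A+\lambda B)(A+\lambda B)^T$ belong to $\mathcal S^+_{n,k}$ and satisfy $X_\lambda-X_{-\lambda}=2\lambda Z$. So $\mathcal F$ is not injective on $\mathcal S^+_{n,k}$.

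Suppose that a finite list of programs (3) recovers all of $\mathcal S^+_{n,k}$. Then a single objective $N$ recovers $X_{\lambda_j}$ along a sequence $\lambda_j\downarrow0$. Comparison with $X_{-\lambda_j}$ gives $\langle N,Z\rangle<0$.

Fix $\varepsilon>0$. The form $Z+\varepsilon W$ is positive definite on $\ker A^T$, and hence on $\ker X_{\lambda_j}$ for large $j$. For such $j$, a Schur complement argument shows that $X_{\lambda_j}+\eta(Z+\varepsilon W)\succeq0$ for small $\eta>0$. This matrix has the same specifications as $X_{\lambda_j}$, so $\langle N,Z+\varepsilon W\rangle\ge0$. Letting $\varepsilon\downarrow0$ gives a contradiction. ∎

## V. Comparison of the Bounds

The table evaluates the sufficient numbers of generic specifications. Its first two rows use dimensions simulated in [1]. All entries come from the formulas above; no experiments are reported here.

| $(n,k)$ | Lower bound $d(n,k)$ | Finite list in [1] | Injectivity [4] | Theorem 2 |
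|---|---|---|---|---|
| $(20,1)$ | 20 | 40 | 39 | 32 ($\ell=2$) |
| $(20,2)$ | 39 | 77 | 74 | 63 ($\ell=2$) |
| $(1000,1)$ | 1000 | 2000 | 1999 | 1154 ($\ell=10$) |
| $(1000,10)$ | 9955 | 19901 | 19810 | 13110 ($\ell=5$) |

## VI. Conclusions

For $k=o(n)$, finitely many SDPs of polynomial size recover every symmetric matrix of rank at most $k$ from $(1+o(1))d(n,k)$ generic specifications. No finite list succeeds with fewer than $d(n,k)$. For $n>2k$, the unlifted programs (3) cannot succeed generically with fewer than $2k(n-k)+k$.

The result concerns exact optimal solutions, and the bound (9) is exponential in $nk$, so it does not give a polynomial-time algorithm. We leave open whether programs of polynomial size suffice at exactly $m=d(n,k)$, and whether $(1+o(1))d(n,k)$ specifications suffice for such programs when $k$ is proportional to $n$.
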